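# A Threshold Proof of the Strong Optimality Cuts for Two-Stage Chance-Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the strong optimality cuts of Liu, Küçükyavuz and Luedtke for two-stage chance-constrained linear programs with recovery and finitely many equally likely scenarios. The original validity proof treats the two operating modes separately and constructs a bijection between sets of scenarios for each. We prove the same theorem, with no added assumption, by a three-line computation that interchanges two numbers with equal coefficients. The cuts for random right-hand sides and the finite convergence of the decomposition algorithm follow under the original assumptions. Because it pairs no scenarios, the argument also gives a valid cut for unequal probabilities, with possibly weaker recovery coefficients, provided that recovery never costs more than normal operation.

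**Keywords** chance constraints · two-stage stochastic programming · optimality cuts · Benders decomposition

## 1 Introduction

A chance-constrained program allows its random constraints to fail on a set of outcomes of probability at most $\epsilon$. Such models go back to Charnes et al. [3]. For finite distributions with random right-hand sides, Luedtke et al. [10], Küçükyavuz [5] and Abdi and Fukasawa [1] derive valid inequalities for the mixed-integer formulation.

Two-stage stochastic programs are usually decomposed by the method of Benders [2], as adapted by Van Slyke and Wets [13]. Luedtke [9] gives feasibility cuts that make this possible under a chance constraint when the second stage has no cost. Zeng et al. [14] account for second-stage costs with bilinear cuts. Liu, Küçükyavuz and Luedtke [7] introduce a model in which each scenario runs in either a normal mode or a recovery mode, and obtain linear optimality cuts without big-$M$ constants. Lodi et al. [8] treat nonlinear problems with recovery, and Pathy and Rahimian [12] develop intersection cuts. See Küçükyavuz and Jiang [6] for a survey.

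The main result of [7] is its Theorem 1, which establishes the validity of the strong optimality cut. The only proof known to us is the original one. It splits the cut into two inequalities, one for each mode. For each, it matches the scenarios that enter the mode with those that leave it, bounds the cost of an entering scenario using its partner's dual solution, and reindexes the sum. It is natural to ask whether these steps are needed.

In this paper, we show that they are not. Once the first-stage decision is fixed, every term of the cut that accounts for a change of mode is bounded by one of two thresholds. The thresholds have the same total coefficient, and interchanging them proves the theorem. The model and the cut are due to [7]. Comparison with a common threshold is also a classical device, familiar from the Neyman–Pearson lemma [11] and from the optimality of Dantzig's rule for the continuous knapsack problem [4]. Our contribution is to use it in place of the matchings.

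In §2 we recall the model. In §3 we give the proof and deduce the other two theorems of [7]. In §4 we apply the argument to unequal probabilities, and §5 contains closing comments. No result of [7] is used in any proof.

## 2 Mathematical Model

We follow the notation of [7]. Let $X\subseteq\mathbb R^{n_1}$ be the first-stage feasible set and $K=\{1,\dots,m\}$ the set of scenarios. For $x\in X$ and $k\in K$, the normal and recovery costs are

$$
\begin{aligned}
f(x,k)&=\min\{q_k^\top y: T_kx+W_ky\ge h_k,\ y\ge0\},\\
\bar f(x,k)&=\min\{\bar q_k^\top \bar y: \bar T_kx+\bar W_k\bar y\ge \bar h_k,\ \bar y\ge0\},
\end{aligned}
$$

where $q_k,\bar q_k\ge0$. An infeasible problem has value $+\infty$, so both costs lie in $[0,+\infty]$. We set $0\cdot\infty=0$ and $\min\emptyset=+\infty$, and write $P_k=\{x\in X:f(x,k)<+\infty\}$. The model without recovery is the case $\bar f\equiv0$.

Let $z_k=1$ if scenario $k$ runs in recovery mode and $z_k=0$ otherwise, and put

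$$
Q(x,z)=\sum_{k\in K}\big((1-z_k)f(x,k)+z_k\bar f(x,k)\big).
$$

For $\epsilon\in[0,1)$ and $p=\lfloor m\epsilon\rfloor$, the problem is

$$
\min\Big\{c^\top x+\tfrac1mQ(x,z):\ x\in X,\ z\in\{0,1\}^m,\ \sum_{k\in K}z_k\le p\Big\}. \tag{1}
$$

A solution counts as feasible only if its cost is finite, which forces $x\in P_k$ whenever $z_k=0$.

The cut coefficients come from the single-scenario problems

$$
v_k(\alpha)=\inf_{x\in X}\{f(x,k)+\alpha^\top x\},\qquad
\bar v_k(\alpha)=\inf_{x\in X}\{\bar f(x,k)+\alpha^\top x\}. \tag{2}
$$

The standing assumptions of [7] are as follows.

- **A1:** The $m$ scenarios are equally likely.
- **A2:** $X$ and all the $P_k$ are nonempty polyhedra.
- **A3:** The $P_k$ have a common recession cone.
- **A4:** $c^\top x$ is bounded below on $X$.
- **B1:** $\bar f(x,k)<+\infty$ on $X\times K$.
- **B2:** $\bar f(x,k)\le f(x,k)$ on $X\times K$.
- **B3:** All the functions $v_k$ and $\bar v_k$ are finite on exactly the same set $D$.

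## 3 Optimality cuts and the decomposition algorithm

We assume **(A1)** throughout this section. By **(B2)**, raising some $z_k$ from $0$ to $1$ cannot increase $Q$. Hence (1) is solved by minimizing $c^\top x+\theta$ over

$$
Z=\Big\{(x,z,\theta)\in X\times\{0,1\}^m\times\mathbb R_+:\ \sum_{k\in K}z_k=p,\ \ m\theta\ge Q(x,z)\Big\},
$$

which is the set $Z$ of [7].

### 3.1 Validity of the strong optimality cuts

Let $\Pi_k$ and $\bar\Pi_k$ be the sets of extreme points of $\{\pi\ge0:W_k^\top\pi\le q_k\}$ and $\{\bar\pi\ge0:\bar W_k^\top\bar\pi\le\bar q_k\}$. For $x\in X$, $\pi\in\Pi_k$ and $\bar\pi\in\bar\Pi_k$, weak duality gives

$$
\pi^\top(h_k-T_kx)\le f(x,k),\qquad \bar\pi^\top(\bar h_k-\bar T_kx)\le\bar f(x,k). \tag{3}
$$

Under **(A2)** and **(B1)**, no value in (2) is $+\infty$. By (3), $v_k(T_k^\top\pi)\ge\pi^\top h_k$ and $\bar v_k(\bar T_k^\top\bar\pi)\ge\bar\pi^\top\bar h_k$. So under **(B3)** the vectors $T_k^\top\pi$ and $\bar T_k^\top\bar\pi$ lie in $D$, and every value of (2) used below is finite.

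The following is Theorem 1 of [7], with its inequality (23) multiplied by $m$ and like terms collected.

**Theorem 1** *Assume **(A2)**, **(B1)** and **(B3)**. Let $S\subseteq K$ with $|S|=m-p$, and let*

$$
(\alpha_k,\beta_k)=
\begin{cases}
(T_k^\top\pi_k,\ \pi_k^\top h_k)\ \text{ with }\pi_k\in\Pi_k, & k\in S,\\
(\bar T_k^\top\bar\pi_k,\ \bar\pi_k^\top\bar h_k)\ \text{ with }\bar\pi_k\in\bar\Pi_k, & k\notin S.
\end{cases}
$$

*Put $v_*(\alpha)=\min_{j\notin S}v_j(\alpha)$ and $\bar v_*(\alpha)=\min_{j\in S}\bar v_j(\alpha)$. Then every $(x,z,\theta)\in Z$ satisfies*

$$
m\theta\ \ge\ \sum_{k\in S}\big((1-z_k)\beta_k+z_kv_*(\alpha_k)-\alpha_k^\top x\big)
+\sum_{k\notin S}\big(z_k\beta_k+(1-z_k)\bar v_*(\alpha_k)-\alpha_k^\top x\big). \tag{4}
$$

*Proof* Let $t=\min_{j\notin S}f(x,j)$ and $\bar t=\min_{j\in S}\bar f(x,j)$. By (2), $v_*(\alpha)-\alpha^\top x\le t$ and $\bar v_*(\alpha)-\alpha^\top x\le\bar t$ for every $\alpha$. Together with (3), this bounds the right-hand side of (4) from above by

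$$
\begin{aligned}
&\sum_{k\in S}\big((1-z_k)f(x,k)+z_k\,t\big)+\sum_{k\notin S}\big(z_k\bar f(x,k)+(1-z_k)\,\bar t\,\big)\\
={}&\sum_{k\in S}\big((1-z_k)f(x,k)+z_k\,\bar t\,\big)+\sum_{k\notin S}\big(z_k\bar f(x,k)+(1-z_k)\,t\big)\\
\le{}&\ Q(x,z)\ \le\ m\theta .
\end{aligned}
$$

The equality holds because $\sum_{k\in S}z_k=p-\sum_{k\notin S}z_k=\sum_{k\notin S}(1-z_k)$. The next step holds term by term, by the definitions of $t$ and $\bar t$. $\square$

All terms in the last display lie in $[0,+\infty]$ and none is subtracted. Infeasible scenarios and the case $p=0$ therefore need no separate treatment.

*Remark 1* Both this proof and that of [7] use weak duality, definition (2) and the equation $\sum_kz_k=p$. The split into two inequalities, the partitions of $K$ according to $z$, the bijections and the reindexing are no longer needed. One could shorten the original proof by using a single bijection for both modes, but it would still pair individual scenarios. The computation above uses only the equality of two totals, and it applies unchanged to fractional $z\in[0,1]^m$ with $\sum_kz_k=p$.

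### 3.2 Random right-hand sides

Theorem 2 of [7] now needs no second validity argument, because its cut is implied by (4).

**Corollary 1** *In the setting of Theorem 1, suppose that only $h_k$ and $\bar h_k$ depend on $k$. Then (4) remains valid for $Z$ when $v_*(\alpha_k)$ is replaced by $\min_{j\notin S}\pi_k^\top h_j$ and $\bar v_*(\alpha_k)$ by $\min_{j\in S}\bar\pi_k^\top\bar h_j$.*

*Proof* The sets $\Pi_j$ coincide, so (3) gives $\pi_k^\top h_j\le v_j(\alpha_k)$ for $k\in S$ and all $j$. Likewise, $\bar\pi_k^\top\bar h_j\le\bar v_j(\alpha_k)$ for $k\notin S$ and all $j$. Since $0\le z_k\le1$, the replacements cannot increase the right-hand side of (4). $\square$

### 3.3 Convergence of the decomposition algorithm

For completeness, we deduce Theorem 3 of [7]. This step is the usual argument for Benders decomposition, and we claim no novelty for it.

Besides the two cuts above, the algorithm may use inequality (22) of [7]. This is (4) with $\bar v_k(\alpha_k)$ in place of $v_*(\alpha_k)$ and $v_k(\alpha_k)$ in place of $\bar v_*(\alpha_k)$. It is valid because, by (2) and (3), its $k$th summand is at most the $k$th summand of $Q(x,z)$. We call all three types *optimality cuts*.

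The *feasibility cuts* may be any finite family of inequalities valid for $Z$ that cuts off each integral master solution having $z_k=0$ and $x\notin P_k$ for some $k$. Liu et al. use the cuts of Luedtke [9], and a weak form of these already suffices. For each inequality $a^\top x\ge b$ in a finite description of $P_k$, take

$$
a^\top x\ge(1-z_k)b+z_kb_0,\qquad b_0=\min\Big\{a^\top x:x\in\bigcup_{j\in K}P_j\Big\}.
$$

Here $b_0$ is finite by **(A2)** and **(A3)**. The inequality is valid because $p<m$ places $x$ in some $P_j$.

The master problem minimizes $c^\top x+\theta$ subject to $x\in X$, $z\in[0,1]^m$, $\sum_kz_k=p$, $\theta\ge0$, all cuts found so far, and the branching decisions at the current node. The node is closed if this problem is infeasible or cannot improve on the incumbent. Otherwise, the first applicable rule below is applied to an optimal solution $(\hat x,\hat z,\hat\theta)$.

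1. If some $\hat z_k$ is fractional, branch on it.
2. If $Q(\hat x,\hat z)=+\infty$, add a violated feasibility cut and solve again.
3. If $m\hat\theta<Q(\hat x,\hat z)$, add an optimality cut with $S=\{k:\hat z_k=0\}$ and dual extreme points that are optimal at $\hat x$, and solve again.
4. Make $(\hat x,\hat z,\hat\theta)$ the incumbent and close the node.

**Corollary 2** *Under **(A1)**–**(A4)** and **(B1)**–**(B3)**, the algorithm stops after finitely many iterations. It returns an optimal solution of (1) whenever (1) is feasible.*

*Proof* By **(A4)**, each feasible master problem has an optimal solution. In rule 3, strong duality makes the right-hand side of the cut equal to $Q(\hat x,\hat z)$ at $(\hat x,\hat z)$. Thus every cut added in rule 2 or 3 is violated by the current solution, and so is new. There are finitely many possible cuts and the tree has depth at most $m$, so the algorithm stops.

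Every incumbent lies in $Z$. Since all cuts are valid, no point of $Z$ that obeys the branching decisions of a closed node improves on the incumbent. Hence, if $Z\neq\emptyset$, there is a final incumbent and it is optimal. $\square$

## 4 Application to unequal probabilities

We now drop **(A1)**. Let scenario $k$ have probability $w_k>0$, let $\epsilon\in(0,1)$, and let $Z_w$ be the set of $(x,z,\theta)\in X\times\{0,1\}^m\times\mathbb R_+$ with

$$
\sum_{k\in K}w_kz_k\le\epsilon,\qquad \theta\ge\sum_{k\in K}w_k\big((1-z_k)f(x,k)+z_k\bar f(x,k)\big).
$$

One scenario may now leave a mode while several enter it, so the bijections of [7] need not exist. The thresholds can still be used. Since there may be no set of scenarios of probability exactly $\epsilon$, we replace the indicator vector of $K\setminus S$ by a possibly fractional vector $s$.

**Theorem 2** *Assume **(A2)** and **(B1)**–**(B3)**. Let $s\in[0,1]^m$ satisfy $\sum_kw_ks_k=\epsilon$. For each $k\in K$, choose $\pi_k\in\Pi_k$ and $\bar\pi_k\in\bar\Pi_k$, and put*

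$$
(\alpha_k,\beta_k)=(T_k^\top\pi_k,\ \pi_k^\top h_k),\qquad(\bar\alpha_k,\bar\beta_k)=(\bar T_k^\top\bar\pi_k,\ \bar\pi_k^\top\bar h_k).
$$

*Let $u(\alpha)=\min_{j:s_j>0}v_j(\alpha)$ and $\bar u(\alpha)=\min_{j\in K}\bar v_j(\alpha)$. Then every $(x,z,\theta)\in Z_w$ satisfies*

$$
\begin{aligned}
\theta\ \ge\ &\sum_{k\in K}w_k(1-s_k)\big((1-z_k)\beta_k+z_ku(\alpha_k)-\alpha_k^\top x\big)\\
&+\sum_{k\in K}w_ks_k\big(z_k\bar\beta_k+(1-z_k)\bar u(\bar\alpha_k)-\bar\alpha_k^\top x\big).
\end{aligned} \tag{5}
$$

*Proof* Let $t=\min_{j:s_j>0}f(x,j)$ and $\bar t=\min_{j\in K}\bar f(x,j)$, so that $\bar t\le t$ by **(B2)**. By (2) and (3), the right-hand side of (5) is at most

$$
\sum_{k\in K}w_k(1-s_k)\big((1-z_k)f(x,k)+z_kt\big)+\sum_{k\in K}w_ks_k\big(z_k\bar f(x,k)+(1-z_k)\bar t\,\big).
$$

The coefficient of $\bar t$ exceeds that of $t$ by $\sum_kw_k(s_k-z_k)\ge0$. Interchanging $t$ and $\bar t$ therefore cannot decrease this expression. After the interchange, each large parenthesis with positive weight is at most $(1-z_k)f(x,k)+z_k\bar f(x,k)$. The two weights of scenario $k$ add up to $w_k$, so the total is at most $\theta$. $\square$

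*Remark 2* The minimum defining $\bar u$ runs over all of $K$, so it can be smaller than its counterpart in Theorem 1. For the set $Z_w$, it cannot in general be restricted to $\{j:s_j<1\}$. Take $m=2$, $w_1=w_2=\epsilon=1/2$ and $X=\{0\}$. Let both modes of scenario $k$ have cost $\min\{y:y\ge h_k,\ y\ge0\}$, where $h_1=1$ and $h_2=0$. With $s=(0,1)$ and all dual multipliers equal to $1$, the restricted cut would be $2\theta\ge2-z_1-z_2$. It excludes the point of $Z_w$ with $z=0$ and $\theta=1/2$.

## 5 Conclusion

The strong optimality cut of [7] follows from weak duality and the interchange of two thresholds with equal coefficients. The other two theorems of that paper are short consequences. For unequal probabilities, the interchange becomes an inequality and gives the cut (5). We have proved only that (5) is valid, and its computational value remains to be tested.
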